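# Distribution-Free Quantile Mediation Analysis under Stochastic Monotonicity

Claude

*Autonomous unpublished manuscript*

## Summary

At the singular null of mediation analysis, the exposure does not affect the mediator and the mediator does not affect the outcome. In the parametric Gaussian copula model of Chen et al. (2024), the estimation rate for the quantile natural indirect effect changes there from $n^{-1/2}$ to $n^{-1}$. We determine how much of this survives without the model. We assume sequential ignorability, a continuous scalar mediator, a continuous outcome whose conditional distribution function is monotone in the mediator, and $n$ observations at each of two exposure levels within a confounder stratum.

We construct confidence intervals that are valid for every such law and every $n\ge2$, without overlap or smoothness conditions. For the indirect effect on an exceedance probability, the expected length is at most of order $(A+B)n^{-1/2}+(\log n)^{1/2}/n$, where $A$ and $B$ measure the two pathways. This is minimax optimal simultaneously for all bounds on $A$ and $B$ in $[0,1]$. For the quantile effect, at a singular null whose outcome density is continuous and equals $f>0$ at the quantile, the interval lies within $\pm\{1+o_p(1)\}\log n/(2nf)$. The constant cannot be improved, even under a Gaussian copula, when the outcome margin is unknown. Under overlap and positive densities, a refinement comes asymptotically within any prescribed factor of the length of the efficient Wald interval.

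*Some key words:* Adaptive confidence interval; Composite null hypothesis; Finite-sample inference; Quantile natural indirect effect; Taut string.

## 1. Introduction

Mediation analysis asks how much of an exposure's effect is transmitted by an intermediate variable. Often the question concerns one part of the outcome distribution, such as the upper tail of body mass index. Chen et al. (2024) study this problem in a structural equation model built from a Gaussian copula and parametric margins. They obtain the quantile natural indirect effect, qNIE, in closed form. They also show that its estimator converges at rate $n^{-1}$ when both pathways vanish and at rate $n^{-1/2}$ otherwise, and they adapt the bootstrap of He et al. (2024) to these two regimes.

Three difficulties remain. First, a Gaussian copula forces the qNIE to have the same sign at every quantile level, so it cannot describe mediation confined to a tail. Second, nonparametric methods (Tchetgen Tchetgen & Shpitser, 2012; Hsu et al., 2023) rest on an influence function that vanishes at the singular null. Third, the uniformly valid procedures of Miles & Chambaz (2021) and Bei & Navjeevan (2026) start from an asymptotically normal estimator of a finite-dimensional parameter. These results do not say how accurately a quantile mediation effect can be determined near the singular null without a parametric model.

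In this paper we keep one qualitative property of the Gaussian copula: the conditional distribution function of the outcome is monotone in the mediator. For a continuous scalar mediator and a continuous outcome, sampled at two exposure levels in a confounder stratum, this property suffices for finite-sample inference that adapts to both regimes without a pretest. We also find the best possible length at the singular null. It is of order $(\log n)^{1/2}/n$ on the probability scale. On the quantile scale it is $\log n/(nf)$ to first order, when the outcome density is continuous and positive. The latter lower bound already holds for Gaussian copulas with an unknown outcome margin. Once that margin is unknown, dropping the copula therefore costs nothing to first order at the singular null.

The construction has several antecedents. Intervals for a known linear functional of a regression function in a convex or shape-restricted class were studied by Donoho (1994), Dümbgen (2003), Cai et al. (2013) and Armstrong & Kolesár (2018). Here the functional is itself unknown, because it depends on the two mediator distributions. We estimate it with a taut string (Davies & Kovac, 2001), and our energy bound is an analogue of that of Lifshits & Setterqvist (2015) for Brownian motion. The factor $(\log n)^{1/2}$ also occurs in testing against the monotone cone (Wei et al., 2019), and one of our lower bounds uses a similar multiscale prior. The aim of combining finite-sample validity with efficiency follows Romano & Wolf (2000).

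Section 2 defines the effects and the model. Section 3 constructs the intervals, and Section 4 gives the lower bounds. Section 5 treats continuous exposures and confounders, and Section 6 concludes. Proofs of the theorems are in the Appendix.

## 2. Quantile Mediation Effect without a Copula

### 2.1. Definition of the effects

Let $M(s)$ and $Y(s,m)$ be the potential mediator and outcome. Fix exposure levels $s,s'$, a value $x$ of the confounders $X$, and $\tau\in(0,1)$. All distributions are conditional on $X=x$. We write

- $G_0$ and $G_1$ for the distribution functions of $M(s)$ and $M(s')$;
- $K(\cdot\mid m)$ for that of $Y(s',m)$;
- $F_0$ and $F_1$ for those of $Y(s',M(s))$ and $Y(s',M(s'))$.

With $q_j=\inf\{y:F_j(y)\ge\tau\}$, the estimands are
$$
\theta=\mathrm{qNIE}_\tau(s,s';x)=q_1-q_0,\qquad \psi(y)=F_0(y)-F_1(y).
$$
The second is the natural indirect effect on the probability that the outcome exceeds $y$.

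### 2.2. Identifiability and monotonicity

**Condition 1.** Consistency and sequential ignorability hold (Imai et al., 2010). We observe a random sample $(M_i,Y_i)_{i\le n}$ of units with $(S,X)=(s',x)$ and an independent random sample $(M^0_i)_{i\le n}$ of mediators from units with $(S,X)=(s,x)$, where $n\ge2$.

We use only the following consequences: $M_i\sim G_1$, $M_i^0\sim G_0$, $Y_i\mid M_i\sim K(\cdot\mid M_i)$, and
$$
F_j(y)=\int K(y\mid m)\,dG_j(m)\qquad(j=0,1).
$$

**Condition 2.** The functions $G_0$, $G_1$ and $K(\cdot\mid m)$ are continuous. For every $y$, the function $\mu_y(m)=K(y\mid m)$ is monotone on an interval that carries $G_0$ and $G_1$.

The direction of monotonicity is unknown and may depend on $y$. Outside the interval we extend $\mu_y$ by its limits. Let $\mathcal P$ be the class of all $P=(G_0,G_1,K)$ satisfying Condition 2. An interval is *honest* over a class if it covers its target with probability at least $1-\omega$ for every law in the class and every $n\ge2$.

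We measure the two pathways by
$$
A^2=\int\Big(\frac{dG_0}{dG_1}-1\Big)^2dG_1,\qquad B(y)=\int\min(\bar G,1-\bar G)^{1/2}\,|d\mu_y|,
$$
where $\bar G=(G_0+G_1)/2$, and $A=\infty$ if the density ratio does not exist. Always $B(y)\le1$.

**Example 1.** The model of Chen et al. (2024), with arbitrary continuous margins, gives
$$
G_0=\Phi\{\Phi^{-1}(G_1)+\alpha\},\quad K(y\mid m)=\Phi\big[(1+\beta^2)^{1/2}\Phi^{-1}\{F_1(y)\}-\beta\,\Phi^{-1}\{G_1(m)\}\big].\tag{1}
$$
In their notation, $\alpha=\alpha_S(z_{s'}-z_s)$ and $\beta=\beta_M$. Call this subclass $\mathcal P_G$. Here
$$
q_0=F_1^{-1}(\tau'),\qquad \tau'=\Phi\{\Phi^{-1}(\tau)-\alpha\beta(1+\beta^2)^{-1/2}\}.\tag{2}
$$
Also $A^2=e^{\alpha^2}-1$, and $B(y)\le C|\beta|(1+|\alpha|)$ for a universal constant $C$.

**Example 2.** Suppose that $K(y\mid m)$ is free of $m$ for $y\le y^*$ and decreasing in $m$ for $y>y^*$. Then the qNIE vanishes for $\tau\le F_1(y^*)$ but can be nonzero at higher levels. Condition 2 allows this behaviour, while (1) with $F_1$ strictly increasing does not.

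## 3. Adaptive Confidence Intervals

### 3.1. Formulation

Integration by parts gives
$$
n\psi(y)=\int n(G_1-G_0)\,d\mu_y.\tag{3}
$$
If a step function $V$ approximates the integrand to within $H$, then replacing the integrand by $V$ causes an error of at most $\int H|d\mu_y|$. By monotonicity this equals $|\int H\,d\mu_y|$. Both the approximation and its error bound are thus determined by linear functionals of $\mu_y$, which can be estimated without estimating $\mu_y$ itself.

Order the first sample as $M_{(1)}<\dots<M_{(n)}$, let $Y_{(i)}$ be the outcome paired with $M_{(i)}$, and put $M_{(0)}=-\infty$ and $M_{(n+1)}=\infty$. Let $c_k$ be the number of $M_i^0$ below $M_{(k)}$. For $k=0,\dots,n$ define
$$
D_k=k-c_k,\qquad d_k=c_{k+1}-c_k,
$$
$$
g_k=\{1+\min(k,n-k)\}^{1/2},\qquad \ell_k=1+\min(k+c_{k+1},\,2n-k-c_k).
$$

The *energy* of a sequence $v=(v_0,\dots,v_n)$ is $\mathcal E(v)=\sum_{k=1}^n(v_k-v_{k-1})^2$. Let $V$ be the taut string, that is, the sequence of least energy subject to
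$$
|V_k-D_k|\le g_k\quad(0\le k\le n),\qquad V_0=D_0,\quad V_n=D_n.
$$
For a constant $t\ge1$, put
$$
H_k=g_k+\max(d_k,g_k)+4(t\ell_k)^{1/2}+8t,
$$
$$
L_y(v)=\sum_{i=1}^n(v_{i-1}-v_i)\,1(Y_{(i)}\le y),\qquad \rho(v)=|v_0|+|v_n|+\{t\,\mathcal E(v)/2\}^{1/2}.
$$
The interval for $\psi(y)$ is $\hat\psi(y)\pm R(y)$, where
$$
\hat\psi(y)=\frac{L_y(V)}n,\qquad R(y)=\frac{|L_y(H)|+\rho(V)+\rho(H)}n.
$$

To pass to quantiles, we use the identity $\psi(q_0)=F_1(q_1)-F_1(q_0)$. Let $\hat F_1$ be the empirical distribution function of the $Y_i$. We *accept* a pair $(y_0,y_1)$ if
$$
|\hat F_1(y_1)-\tau|\le\{t/(2n)\}^{1/2}\tag{4}
$$
and some real $\delta$ satisfies
$$
|\delta-\hat\psi(y_0)|\le R(y_0),\qquad |\hat F_1(y_1)-\hat F_1(y_0)-\delta|\le(2t|\delta|/n)^{1/2}+t/n.\tag{5}
$$
Let $\mathcal C$ be the smallest interval that contains $y_1-y_0$ for every accepted pair.

### 3.2. Coverage and length

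**Theorem 1.** *Under Conditions 1 and 2, for every $y$ and $\tau$,*
$$
\mathrm{pr}\{|\hat\psi(y)-\psi(y)|\le R(y)\}\ge1-8e^{-t},\qquad \mathrm{pr}(\theta\in\mathcal C)\ge1-12e^{-t}.
$$

With $t=\log(12/\omega)$, both intervals are honest over $\mathcal P$. Rejecting when $0\notin\mathcal C$ then gives a finite-sample test of the whole composite null $\theta=0$.

**Theorem 2.** *Under Conditions 1 and 2, there is a universal constant $C$ such that*
$$
E\{R(y)\}\le Ct\Big\{\frac{A+B(y)}{n^{1/2}}+\frac{(\log n)^{1/2}}n\Big\}.
$$

In Example 1 with bounded coefficients, the first term is of order $(|\alpha|+|\beta|)n^{-1/2}$, like Sobel's standard error. The bound holds for every $n$, so it also covers all sequences of laws that approach the singular null.

The next two conditions are needed only to describe the length of $\mathcal C$.

**Condition 3.** $A<\infty$, and $F_j$ has a positive derivative $f_j$ at $q_j$ for $j=0,1$.

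**Condition 4 (Singular null).** $G_0=G_1$ and $K(\cdot\mid m)=F$ for all $m$. Near its $\tau$-quantile $q$, the function $F$ has a continuous density, whose value at $q$ is $f>0$.

**Theorem 3.** *Assume Conditions 1 and 2, and fix $t$ and the law $P$.*

*(i) Under Condition 3, $\sup_{u\in\mathcal C}|u-\theta|=O_p(n^{-1/2})$.*

*(ii) Under Condition 4,*
$$
\sup_{u\in\mathcal C}|u|\le\{1+o_p(1)\}\frac{\log n}{2nf}.
$$

*(iii) Let $\mathcal P(f_{\min})$ consist of the laws in $\mathcal P$ for which $F_1$ has density at least $f_{\min}>0$ between $q_0$ and $q_1$. Add the requirement $|y_1-y_0|\le|\delta|/f_{\min}$ to (5). The resulting interval has the coverage in Theorem 1 over $\mathcal P(f_{\min})$, and under Condition 4 its length is $O_p\{(\log n)^{1/2}/n\}$.*

### 3.3. Efficiency

The constants in $\mathcal C$ are conservative, but this loss is not inherent in finite-sample validity. Under Condition 3, write $r=dG_0/dG_1$ and
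$$
\sigma^2=\mathrm{var}\Big[\frac{r(M_1)\{1(Y_1\le q_0)-\mu_{q_0}(M_1)\}}{f_0}-\frac{1(Y_1\le q_1)}{f_1}\Big]+\frac{\mathrm{var}\{\mu_{q_0}(M_1^0)\}}{f_0^2}.
$$
This is the variance obtained by applying the delta method to the nonparametric efficient influence function of Tchetgen Tchetgen & Shpitser (2012).

**Theorem 4.** *Assume Condition 1 and let $0<\omega'<\omega<1$. There is an interval for $\theta$, honest over $\mathcal P$, that satisfies Theorem 3(i)–(ii) and, at every $P\in\mathcal P$ satisfying Condition 3, has length at most*
$$
2\,\Phi^{-1}(1-\omega'/2)\,\sigma n^{-1/2}+o_p(n^{-1/2}).
$$

No smoothness in the mediator is required of $r$ or $\mu_y$.

### 3.4. Implementation

The interval $\mathcal C$ needs one taut string and no bandwidth, density estimate or resampling. The functions in (4)–(5) change only at observed outcomes, so acceptance can be checked on $O(n^2)$ pairs of cells. The mediators enter only through their ordering. Samples of unequal size can be trimmed to the smaller size without affecting validity.

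The refinement in Theorem 4 involves a supremum over a set of laws. We do not give an algorithm for computing it.

## 4. Optimality

Write $|I|$ for the length of an interval $I$.

**Theorem 5.** *Assume Condition 1 and let $\omega<1/2$.*

*(i) There are $c>0$ and $n_0$, depending only on $\omega$, such that for all $n\ge n_0$, all $a,b\in[0,1]$ and every interval $I$ for $\psi(y)$ that is honest over $\mathcal P$,*
$$
\sup_{P\in\mathcal P:\ A\le a,\ B(y)\le b}E_P|I|\ge c\Big\{\frac{a+b}{n^{1/2}}+\frac{(\log n)^{1/2}}n\Big\}.
$$

*(ii) Let $P_0\in\mathcal P$ satisfy Condition 4 and let $f_{\min}<f$. Let $I$ be an interval for $\theta$ that is honest over the laws in $\mathcal P(f_{\min})$ with $F_1=F$. For every $\eta>0$ there is $c>0$ such that*
$$
\liminf_{n\to\infty}P_0\{|I|\ge c(\log n)^{1/2}/n\}\ge1-2\omega-\eta.
$$

*(iii) Let $P_0\in\mathcal P$ satisfy Condition 4, and let $I$ be an interval for $\theta$ that is honest over $\mathcal P_G$. For every $|c|<1/2$,*
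$$
\liminf_{n\to\infty}P_0\Big(\frac{c\log n}{nf}\in I\Big)\ge1-\omega.
$$

Parts (i), (ii) and (iii) match Theorem 2, Theorem 3(iii) and Theorem 3(ii), respectively.

The two logarithms have different sources. The factor $(\log n)^{1/2}$ arises because weak dependence can be hidden among about $\log n$ scales in a tail of the mediator. It remains even if the outcome margin is known. The factor $\log n$ arises because the outcome density may nearly vanish on a short interval at the quantile. Such an interval cannot be told apart from the largest of about $n^{1/2}$ nearby sample spacings.

## 5. Continuous Exposures and Confounders

When $W=(S,X)$ is continuous, no units lie exactly at the targets $w^0=(s,x)$ and $w^1=(s',x)$. From a random sample, choose two disjoint groups of $n$ units using only their values of $W$, and treat them as the two samples. Let $\Lambda^2$ be the sum of the squared distances of these $2n$ units from their respective targets.

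**Corollary 1.** *Suppose that consistency, sequential ignorability and Condition 2 hold at the targets. Suppose also that the conditional law $Q_w$ of $(M,Y)$ given $W=w$ satisfies*
$$
\int(dQ_w^{1/2}-dQ_{w^j}^{1/2})^2\le L^2\|w-w^j\|^2\qquad(j=0,1).
$$
*Conditionally on the values of $W$, the coverage bounds of Theorems 1 and 4 then decrease by at most $L\Lambda$. If $\Lambda=o_p(1)$, the length conclusions of Theorems 3 and 4 continue to hold under their respective conditions.*

*Proof.* Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. The conditional law of the selected data is therefore within total variation $L\Lambda$ of the law in Condition 1. ∎

For example, suppose that there are $N$ units and that $W\in\mathbb R^{p+1}$ has a density bounded below near both targets. Nearest neighbours then give $\Lambda=o_p(1)$ whenever $n=o(N^{2/(p+3)})$. We make no optimality claim in this setting.

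## 6. Concluding Remarks

For a continuous scalar mediator and outcome observed at two exposure levels, monotonicity can replace the copula and the marginal models of quantile mediation analysis. It permits finite-sample coverage, nearly efficient length under overlap and positive densities, and a much faster rate at the singular null. The parametric rate $n^{-1}$ is unattainable there, but only by the logarithmic factors in Theorem 5.

Our results are theoretical, and we have not examined numerical performance. The intervals are pointwise in $\tau$ and $x$, and sequential ignorability remains an assumption. Two open problems are the sharp constant in the rate $(\log n)^{1/2}/n$ and the corresponding rates for several mediators under coordinatewise monotonicity.

## Appendix. Proofs

We identify a sequence $v$ with the step function equal to $v_k$ on the gap $I_k=[M_{(k)},M_{(k+1)})$. For a fixed $y$, almost surely no observed mediator is a jump point of $\mu_y$. Summation by parts gives
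$$
\int v\,d\mu_y=v_n\mu_y(\infty)-v_0\mu_y(-\infty)+\sum_{i=1}^n(v_{i-1}-v_i)\mu_y(M_{(i)}).\tag{A1}
$$
If $\mu_y$ does jump at $M_{(i)}$, we divide the jump between the adjacent gaps at the value $\mu_y(M_{(i)})$, so that (A1) holds for all $y$.

### A.1. Proof of Theorem 1

Let $N_1(m)$ and $N_0(m)$ count the $M_i$ and the $M_i^0$ that do not exceed $m$. Put
$$
\Delta=|N_1-nG_1|+|N_0-nG_0|,\quad T=\min(N_0+N_1,\,2n-N_0-N_1),\quad \lambda=2n\min(\bar G,1-\bar G).
$$
The following lemma controls $\Delta$ in integrated form. This avoids the iterated logarithm that a simultaneous band would require.

**Lemma A1.** *For any fixed finite measure $\nu$, with probability at least $1-4e^{-t}$,*
$$
\int\Delta\,d\nu\le\int\{4(tT)^{1/2}+8t\}\,d\nu.
$$

*Proof.* At each $m$, $\Delta$ is the largest of four sums of independent centred variables bounded by one. Each sum has variance at most $\lambda$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $Ee^{h\Delta}\le4e^{h^2\lambda}$ for $0\le h\le1$. With $\kappa=(\lambda+t)^{1/2}$, it follows that $E\exp(t^{1/2}\Delta/\kappa)\le4e^t$.

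Apply Jensen's inequality to the probability measure proportional to $\kappa\,d\nu$, and then Markov's inequality. With probability at least $1-4e^{-t}$,
$$
\int\Delta\,d\nu\le2t^{1/2}\int\kappa\,d\nu.
$$
Since $\lambda\le T+\Delta$,
$$
2t^{1/2}\kappa\le2(tT)^{1/2}+2t+2(t\Delta)^{1/2}\le2(tT)^{1/2}+4t+\Delta/2.
$$
Rearranging proves the lemma. ∎

On $I_k$ we have $T\le\ell_k$ and
$$
|n(G_1-G_0)-V_k|\le\Delta+d_k+g_k.\tag{A2}
$$
Take $\nu=|d\mu_y|$. By (3), Lemma A1 and monotonicity, with probability at least $1-4e^{-t}$,
$$
\Big|n\psi(y)-\int V\,d\mu_y\Big|\le\int H\,|d\mu_y|=\Big|\int H\,d\mu_y\Big|.
$$
Both $V$ and $H$ depend only on the mediators. Conditionally on these, (A1) and Hoeffding's inequality give $|L_y(v)-\int v\,d\mu_y|\le\rho(v)$ with probability at least $1-2e^{-t}$, for each $v\in\{V,H\}$. This proves the first claim.

For the second, take $(y_0,y_1)=(q_0,q_1)$ and $\delta=\psi(q_0)$. The number of outcomes between $q_0$ and $q_1$ is binomial with parameters $n$ and $|\delta|$. By Hoeffding's and Bernstein's inequalities, (4) and the second inequality in (5) each fail with probability at most $2e^{-t}$. The first inequality in (5) fails with probability at most $8e^{-t}$. ∎

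### A.2. Energy bounds

**Lemma A2.** *Let the random sequence $\xi=(\xi_0,\dots,\xi_n)$ satisfy $E|\xi_k-\xi_l|^6\le C_0|k-l|^3$. There is a random sequence $\tilde\xi$ with the same end values such that $|\tilde\xi_k-\xi_k|\le g_k$ for all $k$ and $E\,\mathcal E(\tilde\xi)\le C\log n$. Here $C$ depends only on $C_0$.*

*Proof.* Let $J$ be the largest integer with $2(2^J-1)\le n$. Starting from each end of $[0,n]$, take consecutive blocks of lengths $1,2,\dots,2^{J-1}$. Split the remaining interval, whose length is less than $2^{J+1}$, according to the binary expansion of that length. There are $O(\log n)$ blocks. The length $b$ of each block is a power of two, and $b\le g_k^2$ throughout the block.

On a block, expand the increments of $\xi$ in the orthonormal Haar basis. There is one constant vector, and at level $j\ge0$ there are $2^j$ vectors with disjoint supports of length $b2^{-j}$. Every coefficient $z$ satisfies $Ez^6\le C$.

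Delete each level-$j$ coefficient with $|z|\le2^{3j/8}/7$. The partial sums of a level-$j$ vector are bounded by $(b2^{-j})^{1/2}/2$ and vanish outside its support. Hence the values at the ends of the block do not change, and the path moves by at most
$$
\frac{b^{1/2}}{14}\sum_{j\ge0}2^{-j/8}\le b^{1/2}\le g_k.
$$
Since $E\{z^21(|z|>h)\}\le Ch^{-4}$, the expected energy left on the block is at most $C+C\sum_j2^j2^{-3j/2}$, which is finite. Summing over blocks completes the proof. ∎

For weights $w_i$ that depend only on the mediators, symmetrization and Doob's inequality give, conditionally on the mediators,
$$
E\sup_y\Big|\sum_iw_i\{1(Y_i\le y)-\mu_y(M_i)\}\Big|\le4\Big(\sum_iw_i^2\Big)^{1/2}.\tag{A3}
$$
Put $Z(v)=\sup_y|L_y(v)-\int v\,d\mu_y|$.

**Lemma A3.** *If $A<\infty$, then for $v\in\{V,H\}$ and a universal constant $C$,*
$$
E\{\rho(v)+Z(v)\}\le Ct\{(\log n)^{1/2}+An^{1/2}\}.
$$

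*Proof.* Transform all mediators by $G_1$. The $M_{(k)}$ become uniform order statistics $U_k$, with $U_0=0$ and $U_{n+1}=1$. The $M_i^0$ have a density $r$ on $[0,1]$ with $\|r-1\|=A$, where $\|\cdot\|$ is the $L^2$ norm.

Two points $u,u'$ lie in the same gap with probability $(1-|u-u'|)^n$. For any $h\in L^2$, therefore,
$$
E\sum_k\Big(\int_{I_k}h\Big)^2=\iint h(u)h(u')(1-|u-u'|)^n\,du\,du'\le\frac2n\|h\|^2.\tag{A4}
$$
If $k(u)$ indexes the gap containing a fixed $u\in[0,1]$, the Cauchy–Schwarz inequality also gives
$$
E\,d_{k(u)}=n\int r(u')(1-|u-u'|)^n\,du'\le2+An^{1/2}.\tag{A5}
$$

Call a point $M_i^0$ *light* if $r\le2$ there and *heavy* otherwise. Split $r=r'+r''$, $c_k=c_k'+c_k''$ and $d_k=d_k'+d_k''$ accordingly. The counts are conditionally binomial, so (A4) gives
$$
E\sum_k(d_k'')^2\le n\int r''+2n\|r''\|^2\le3n\|r''\|^2\le12nA^2.\tag{A6}
$$

Write $D=\xi+\zeta$, where
$$
\xi_k=(k-nU_k)-\Big(c_k'-n\int_0^{U_k}r'\Big),\qquad \zeta_k=n\int_0^{U_k}(1-r')-c_k''.
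$$
Since $\|1-r'\|\le A$, (A4) and (A6) give $E\,\mathcal E(\zeta)\le CnA^2$.

For $j=k-l>0$, the difference $U_k-U_l$ has the beta distribution with parameters $j$ and $n+1-j$, and so $E|n(U_k-U_l)-j|^6\le Cj^3$. Given the order statistics, $c_k'-c_l'$ is binomial with mean $e\le2n(U_k-U_l)$, and its sixth central moment is at most $C(e+e^3)$. Hence $\xi$ satisfies the hypothesis of Lemma A2, and also $E(d_k')^6\le C$. The sequence $\tilde\xi+\zeta$ satisfies the constraints defining $V$. Thus
$$
E\,\mathcal E(V)\le C(\log n+nA^2).
$$

Next, $H=2g+(d-g)_++4t^{1/2}\ell^{1/2}+8t$. Since $\ell_k\ge g_k^2$,
$$
\mathcal E(g)\le\sum_kg_k^{-2},\qquad \mathcal E(\ell^{1/2})\le\sum_k\frac{(1+d_k+d_{k-1})^2}{g_k^2},
$$
$$
\mathcal E\{(d-g)_+\}\le8\sum_k\Big\{(d_k'')^2+\frac{(d_k')^4}{g_k^2}\Big\}.
$$
Together with $\sum_kg_k^{-2}\le C\log n$ and (A6), these give $E\,\mathcal E(H)\le Ct(\log n+nA^2)$.

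The end values of $V$ and $H$ are at most $Ct(1+d_0+d_n)$ in absolute value, and (A5) bounds the expectation of this quantity. The lemma now follows from (A1) and (A3). ∎

### A.3. Proof of Theorem 2

We may assume $A<\infty$. For $m\in I_k$ we have $g_k^2\le\ell_k\le1+T(m)+d_k$, so
$$
H(m)\le Ct\{T(m)^{1/2}+d_k+1\}.
$$
Jensen's inequality gives $E\,T(m)^{1/2}\le\lambda(m)^{1/2}$. By (A5) and $\int|d\mu_y|\le1$,
$$
E\int H\,|d\mu_y|\le Ct\{n^{1/2}B(y)+An^{1/2}+1\}.
$$
Finally $nR(y)\le\int H|d\mu_y|+Z(H)+\rho(V)+\rho(H)$, and Lemma A3 bounds the last three terms. ∎

### A.4. Proof of Theorem 3

(i) By (A4), $\sum_kd_k^2=O_p(n)$, so $\max_kH_k=O_p(n^{1/2})$. Also $\sup_m\Delta(m)=O_p(n^{1/2})$. Hence (A2) and Lemma A3 give
$$
\sup_y\{|\hat\psi(y)-\psi(y)|+R(y)\}=O_p(n^{-1/2}).\tag{A7}
$$
Uniformly over accepted pairs, (4) gives $F_1(y_1)=\tau+O_p(n^{-1/2})$, and (5) gives
$$
F_1(y_1)-F_0(y_0)=F_1(y_1)-F_1(y_0)-\psi(y_0)=O_p(n^{-1/2}).
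$$
Each $F_j$ is monotone with a positive derivative at $q_j$. Therefore $y_j-q_j=O_p(n^{-1/2})$ uniformly.

(ii) Now $A=0$ and $d\mu_y=0$ for every $y$. Lemma A3 gives
$$
\sup_y\{|\hat\psi(y)|+R(y)\}=O_p\{(\log n)^{1/2}/n\}.\tag{A8}
$$
Let $k=\lceil(\log n)^{2/3}\rceil$. By (4), (5) and (A8), with probability tending to one every accepted pair has at most $k$ outcomes between its coordinates, and both coordinates have ranks within $O(n^{1/2})$ of $n\tau$. On this event,
$$
|F(y_1)-F(y_0)|\le\max_i(O_{i+k+1}-O_i),
$$
where the $O_i$ are the order statistics of the uniform variables $F(Y_i)$, and the maximum is over a fixed set of $O(n^{1/2})$ indices.

For $z=(1/2+\epsilon)\log n$, Chernoff's bound gives
$$
\mathrm{pr}(O_{i+k+1}-O_i>z/n)=\mathrm{pr}\{\mathrm{Bin}(n,z/n)\le k\}\le e^{-z}(ez/k)^k=n^{-1/2-\epsilon+o(1)}.
$$
By a union bound, the maximum is at most $z/n$ with probability tending to one. Both coordinates converge to $q$ uniformly, so continuity of the density proves (ii).

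(iii) Over $\mathcal P(f_{\min})$, the true pair and $\delta=\psi(q_0)$ satisfy the added requirement. The proof of coverage is therefore unchanged. The length bound follows from (A8). ∎

### A.5. Proof of Theorem 4

*Construction.* Choose $t$ with $15e^{-t}=\omega-\omega'$, and compute the accepted pairs from all the data. We subject them to one further test.

Let $J=\lceil\log n\rceil$, and set aside $\lfloor n^{1/2}\rfloor$ units of each sample as a pilot. Below, $n$ and all sums refer to the remaining units; the ratio of the two sample sizes tends to one. From the pilot compute two quantities.

- Cut the mediator axis into $J$ cells at the empirical quantiles of the $M_i$. On each cell, let $\tilde r$ be $J$ times the proportion of the $M_i^0$ in the cell.
- Form difference quotients of $\hat F_1+\hat\psi$ and of $\hat F_1$, with step $n^{-1/8}$, at their estimated $\tau$-quantiles. Let $\tilde\gamma$ be their ratio, truncated to $[0,J]$ and set to zero if undefined.

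Under Condition 3, cell averages of $r$ converge in $L^2$ and the cell probabilities are estimated within $O_p(n^{-1/4})$. Thus $\|\tilde r-r\|_{L^2(G_1)}=o_p(1)$. Applying (A7) to the pilot shows that $\tilde\gamma=f_0/f_1+o_p(1)$.

Let $w$ minimize
$$
\Xi(w)=2\sup_m\Big|\sum_{M_i\le m}w_i-N_0(m)\Big|+\Big[\frac t2\sum_i\{w_i-\tilde r(M_i)\}^2\Big]^{1/2},
$$
and write $\Xi$ for the minimum. With $\mu=\mu_{q_0}$, define
$$
\Gamma(y_0,y_1)=\sum_i\big[w_i1(Y_i\le y_0)-\tau-\tilde\gamma\{1(Y_i\le y_1)-\tau\}\big],
$$
$$
\Sigma_P=\sum_i\big[\tilde r(M_i)\{1(Y_i\le q_0)-\mu(M_i)\}-\tilde\gamma\{1(Y_i\le q_1)-\tau\}+\mu(M_i^0)-\tau\big].
$$
Given the pilot, $\Sigma_P$ is a sum of independent, identically distributed, centred terms bounded by $3J$. Let $c(P)$ be the $(1-\omega')$-quantile of $|\Sigma_P|$ under $P$.

Kiefer (1961) showed that, in a fixed dimension, $\mathrm{pr}(n^{1/2}\sup|\hat F-F|>z)\le C_1e^{-C_2z^2}$ for all $n$ and $F$. Let $\mathcal B$ consist of the laws in $\mathcal P$ whose distribution functions of $(M_1,Y_1)$ and of $M_1^0$ are uniformly within $C_tn^{-1/2}$ of the empirical ones. Choose $C_t$ so that $\mathrm{pr}(P\notin\mathcal B)\le e^{-t}$. As in Berger & Boos (1994), put $\hat c=\sup_{P'\in\mathcal B}c(P')$, with $\hat c=0$ if $\mathcal B$ is empty.

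Retain the accepted pairs with $|\Gamma(y_0,y_1)|\le\hat c+\Xi$, and take the smallest interval containing their differences. This interval lies in $\mathcal C$, so it satisfies Theorem 3(i)–(ii).

*Coverage.* We have
$$
\Gamma(q_0,q_1)-\Sigma_P=\sum_i\{w_i-\tilde r(M_i)\}\{1(Y_i\le q_0)-\mu(M_i)\}+\sum_i\{w_i\mu(M_i)-\mu(M_i^0)\}.
$$
Apply Hoeffding's inequality to the first sum, and integration by parts to the second. The total is at most $\Xi$ in absolute value with probability at least $1-2e^{-t}$. The true pair is therefore lost with probability at most $12e^{-t}+2e^{-t}+e^{-t}+\omega'=\omega$.

We now assume Condition 3.

*The allowance $\Xi$ is negligible.* Work on the uniform scale, and split points into light and heavy at an arbitrary level $h\ge2$. Divide $[0,1]$ into $\lceil n^{3/4}\rceil$ equal cells. Spread the light points of each cell equally over the $M_i$ in that cell, and assign each heavy point to an adjacent $M_i$. This defines a candidate for $w$.

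By Bernstein's inequality, the light weights equal the cell averages of $r'$ up to a uniform $o_p(1)$. These averages converge to $r'$ in $L^2$. The light points contribute $O_p(n^{1/4})$ to the supremum in $\Xi(w)$. The heavy points contribute at most a constant multiple of $\{\sum_k(d_k'')^2\}^{1/2}$ to each term, and $E\sum_k(d_k'')^2\le3n\|r''\|^2$ as in (A6). Finally, $\|\tilde r-r'\|\le\|r''\|+o_p(1)$. Letting $h\to\infty$ shows that $\Xi=o_p(n^{1/2})$.

*The critical value.* Uniformly over $P'\in\mathcal B$, the observable distribution functions of $P'$ and $P$ differ by $O_p(n^{-1/2})$. In this paragraph primes denote quantities under $P'$.

Divide the mediator axis into $\lceil n^{1/4}\rceil$ cells of equal $G_1$-mass. By monotonicity and integration by parts, the $G_1$-integrals of $\mu_y'$ and $\mu_y$ over each cell differ by $O_p(n^{-1/2})$. A monotone function with values in $[0,1]$ is within $n^{-1/4}$ of its cell averages in $L^1(G_1)$. Hence, uniformly in $y$ and $P'$,
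$$
\int|\mu_y'-\mu_y|\,dG_1=O_p(n^{-1/4}),\qquad \int|\mu_y'-\mu_y|\,dG_0=O_p(n^{-1/8}),
$$
where the second bound uses $r\in L^2(G_1)$. In particular $q_j'\to q_j$ uniformly in probability.

With $K_j=\mu'_{q_j'}$, one term of $\Sigma_{P'}$ has variance
$$
\int\big[\tilde r^2K_0(1-K_0)-2\tilde\gamma\tilde r\{\min(K_0,K_1)-K_0K_1\}\big]dG_1'+\tilde\gamma^2\tau(1-\tau)+\int K_0^2\,dG_0'-\tau^2.
$$
The supremum and total variation of each integrand are bounded by a fixed power of $J$, up to a constant. We may therefore replace $G_j'$ by $G_j$, and then $\mu'$ by $\mu$, with error $o_p(1)$. The convergence of $\tilde r$, $\tilde\gamma$ and $q_j'$ now shows that the variance tends to $f_0^2\sigma^2$ uniformly. The Lindeberg–Feller theorem, or Chebyshev's inequality if $\sigma=0$, gives
$$
n^{-1/2}\hat c\le\Phi^{-1}(1-\omega'/2)f_0\sigma+o_p(1).
$$

*The length.* By (A3) and $\Xi=o_p(n^{1/2})$, uniformly in $y$,
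$$
\sum_iw_i1(Y_i\le y)=\sum_i\big[r(M_i)\{1(Y_i\le y)-\mu_y(M_i)\}+\mu_y(M_i^0)\big]+o_p(n^{1/2}).
$$
The summand on the right has mean $F_0(y)$. Each of its three components is monotone and $L^2$-continuous in $y$, with a square-integrable envelope. Its empirical process is therefore asymptotically equicontinuous. Accepted pairs lie within $O_p(n^{-1/2})$ of $(q_0,q_1)$, so uniformly over them
$$
\Gamma(y_0,y_1)=\Gamma(q_0,q_1)-nf_0(y_1-y_0-\theta)+o_p(n^{1/2}).
$$
The retained differences thus span at most $2(\hat c+\Xi)/(nf_0)+o_p(n^{-1/2})$. ∎

### A.6. Proof of Theorem 5

For (i) and (ii), put the mediator on the uniform scale. Fix a continuous $F$ with $F(q)=\tau$, and let $\chi(y)=1(y\le q)-\tau$. For a bounded monotone function $\phi$ on $[0,1]$ with integral zero, define a law $P(a',b',\phi)$ as follows:

- $G_1$ is uniform, and $G_0$ has density $1+a'\phi$;
- $K(\cdot\mid u)$ has density $1+b'\phi(u)\chi$ with respect to $F$.

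When these densities are nonnegative, the law belongs to $\mathcal P$ and satisfies
$$
F_1=F,\qquad dF_0=(1+a'b'\|\phi\|^2\chi)\,dF,\qquad \psi(q)=a'b'\tau(1-\tau)\|\phi\|^2.\tag{A9}
$$

*Part (ii).* For $j\ge1$ let $\phi_j(u)=2^j\{1(u\le4^{-j})-4^{-j}\}$. These functions are nonincreasing, with
$$
\|\phi_j\|^2\ge3/4,\qquad 0\le\langle\phi_j,\phi_l\rangle\le2^{-|j-l|}.
$$
Let $k=\lfloor(\log_2n/8)^{1/2}\rfloor$. Independently for $i=1,\dots,k$, draw $j_i$ uniformly from $\{2k(i-1)+1,\dots,2k(i-1)+k\}$, and put $\phi=\sum_i\phi_{j_i}$. Then
$$
|\phi|\le2n^{1/4},\qquad 3k/4\le\|\phi\|^2\le k+2.
$$

Fix a sign, and mix the sampling distributions of $P(\epsilon n^{-1/2},\pm\epsilon n^{-1/2},\phi)$ over $\phi$. Let $\phi^*$ be an independent copy of $\phi$. The likelihood ratio of the mixture with respect to $P_0$ has second moment
$$
E\Big[\Big(1+\frac{\epsilon^2\langle\phi,\phi^*\rangle}n\Big)^n\Big(1+\frac{\epsilon^2\tau(1-\tau)\langle\phi,\phi^*\rangle}n\Big)^n\Big]\le E\exp(2\epsilon^2\langle\phi,\phi^*\rangle).
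$$
Pairs of indices from different blocks contribute at most $k^22^{-k}\le2$ to the inner product. The $k$ contributions from matching blocks are independent, lie in $[0,1]$, and have means at most $3/k$. The second moment is therefore at most
$$
\exp\{4\epsilon^2+3(e^{2\epsilon^2}-1)\}.
$$
For small fixed $\epsilon$, each of the two mixtures is within total variation $\eta/2$ of the sampling distribution under $P_0$.

By (A9), every law in the mixture with sign $\pm$ has $\pm\psi(q)\ge3\epsilon^2\tau(1-\tau)k/(4n)$. Moreover $\theta=\{1+o(1)\}\psi(q)/f$ uniformly, and the law belongs to $\mathcal P(f_{\min})$ for large $n$. By honesty, under $P_0$ the interval contains a point above $ck/n$ with probability at least $1-\omega-\eta/2$. The same holds for a point below $-ck/n$. This proves (ii).

*Part (i).* Choose $F$ with $F(y)=1/2$, and take $q=y$ and $\tau=1/2$. The preceding argument applies to $\psi(y)$ in place of $\theta$. With $\eta<1-2\omega$, it gives the term $(\log n)^{1/2}/n$ at a law with $A=B(y)=0$.

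For the other terms take $\phi(u)=\mathrm{sign}(1/2-u)$. Then $A=|a'|$, $B(y)\le|b'|$ and $\psi(y)=a'b'/4$. Compare $(a',b')=(a/2,0)$ with $(a/2,\pm\epsilon n^{-1/2})$, and compare $(0,b)$ with $(\pm\epsilon n^{-1/2},b)$. In each comparison, the likelihood ratio has second moment at most $e^{\epsilon^2}$. The same argument gives expected length at least $can^{-1/2}$ at the first base law and $cbn^{-1/2}$ at the second. The largest of the three bounds is at least their average, which proves (i).

*Part (iii).* The case $c=0$ is immediate because $P_0\in\mathcal P_G$. Otherwise let $\theta_n=c\log n/(nf)$ and $J=\lfloor n^{1/2}/\log^2n\rfloor$. For $j\le J$ put
$$
S_j=\big(q+(j-1)|\theta_n|,\ q+j|\theta_n|\big].
$$
Uniformly in $j$, the $F$-mass of $S_j$ is $\epsilon_j=\{|c|+o(1)\}\log n/n$.

Let $F^j$ be $F$ conditioned on avoiding $S_j$, and let $\mathcal L_j$ be the likelihood ratio of $n$ observations from $F^j$ with respect to $F$. Then
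$$
E\mathcal L_j^2=(1-\epsilon_j)^{-n}=n^{|c|+o(1)},\qquad E\mathcal L_j\mathcal L_l=\Big\{\frac{1-\epsilon_j-\epsilon_l}{(1-\epsilon_j)(1-\epsilon_l)}\Big\}^n\le1\quad(j\ne l).
$$
The variance of $J^{-1}\sum_j\mathcal L_j$ is thus at most $n^{|c|+o(1)}/J$, which tends to zero because $|c|<1/2$.

Under $F^j$, the mass to the left of $S_j$ is $\tau+o(n^{-1/2})$ uniformly in $j$. Reweight the two sides of $S_j$ to have masses exactly $\tau$ and $1-\tau$, and call the result $\tilde F^j$. The squared Hellinger distance between $F^j$ and $\tilde F^j$ is $o(1/n)$, so the law of $n$ observations changes by $o(1)$ in total variation.

Now define $P_j\in\mathcal P_G$ by (1), keeping the distribution $G_1$ of $P_0$. Choose $\alpha\beta$ to have the sign of $c$, and let $\tau'$ be as in (2). Let $F_1$ assign masses
$$
\min(\tau,\tau'),\qquad|\tau-\tau'|,\qquad1-\max(\tau,\tau')
$$
to the left of $S_j$, to $S_j$ and to the right of $S_j$, proportionally to $F$ within each piece. By (2), $q_0$ and $q_1$ are the two endpoints of $S_j$, and $\theta(P_j)=\theta_n$ exactly.

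As $(\alpha,\beta)\to(0,0)$ with $n$ fixed, the sampling distribution of $P_j$ converges in total variation to that of the law with $G_0=G_1$ and $K(\cdot\mid m)=\tilde F^j$. We may therefore choose $\alpha$ and $\beta$, depending on $n$, so that the uniform mixture of the sampling distributions of $P_1,\dots,P_J$ is within total variation $o(1)$ of that of $P_0$. Under every $P_j$, the interval contains $\theta_n$ with probability at least $1-\omega$. This proves (iii). ∎
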